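# $L^\infty$ stability constants of tensor truncations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Euclidean norm, a tensor of order $d$ is close to a tree-based format as soon as each relevant matricisation is close to a matrix of rank $r$, and the loss is only $O(\sqrt d)$. We study the best constant in the corresponding $L^\infty$ estimate, for real tensors and uniformly in the mode sizes. For the TT format we prove that it equals $r^{(1/2+o(1))\log_2 d}$ as $d\to\infty$ and $\log r/\log\log d\to\infty$. For every fixed dimension tree with $d\ge3$ leaves, its growth exponent as $r\to\infty$ lies between $(s-1)/52$ and $(s-1)/2$, where $s$ is the depth of an optimal binary search in the tree. Consequently, none of these formats admits a bound polynomial in $r$ and $d$. The lower bounds hold for the best approximation and hence for every truncation procedure.

*AMS Subject Classifications:* 15A69, 41A46, 41A63, 65F55

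*Key words:* tensor truncation, supremum norm, TT format, hierarchical format, edge ranking, reversible pebbling

## 1 Introduction

Tensor truncation reduces a problem in $d$ variables to problems about matrices. If each matricisation belonging to the format is within $\varepsilon$ of a rank-$r$ matrix in the $\ell^2$ norm, the higher order singular value decomposition (HOSVD) produces one tensor which satisfies all rank conditions and has error $O(\sqrt d)\,\varepsilon$ (cf. De Lathauwer et al. [5], Grasedyck [8], Oseledets [13]). Many a priori rank estimates rest on this principle.

Pointwise evaluation requires the supremum norm. Hackbusch [10] proves that the HOSVD truncation inherits the smoothness of the function, and he obtains $L^\infty$ estimates by interpolation. This needs bounds for derivatives of order $m>d/2$. The underlying question remains: *to what extent does the reduction to matrices hold in $L^\infty$ itself?* The question also arises in Bachmayr–Nouy–Schneider [1], where the $L^2$ results follow from the matricisations, while $L^\infty$ is treated by a separate construction. Entrywise estimates of another kind, based on factorisation norms, are given by Budzinskiy [2].

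For the TT format, the known arguments lose a factor $r^{O(\log d)}$. Such factors appear for cross approximation in Savostyanov [15] (together with a condition number) and in Osinsky [14]. Closest to our question is the work of Guth Jarkovský et al. [9]. They merge low-rank approximations across the single cuts with the loss $(2r+1)^{\lceil\log_2(d-1)\rceil}$ in the trace norm. Their argument carries over to $L^\infty$, and Kadec–Snobar projections then replace $2r+1$ by $2\sqrt r+1$. In all these proofs the logarithm comes from bisecting the set of directions, so one may suspect that it is due to the method.

We show that the bisection is intrinsic. For the TT format, asymptotically, a factor $\sqrt r$ must be paid for every doubling of $d$ (Theorem 2.2 and Corollary 2.3). For an arbitrary dimension tree, the exponent of $r$ is, up to absolute factors, the depth of an optimal binary search in the tree (Theorem 2.4).

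The results are stated in §2, and the upper bound is proved in §3. The main work lies in the lower bounds. In §4 we construct a tensor which nearly satisfies each of a sequence of linear conditions but is far from satisfying all of them. In §5 these conditions are enforced by TT ranks. General dimension trees are treated in §6.

## 2 $L^\infty$ Stability Constants

### 2.1 Formats and Search Depth

A tensor is a function $f:\Omega_1\times\dots\times\Omega_d\to\mathbb R$ with finite sets $\Omega_j$. For tensors as well as matrices, $\|\cdot\|_\infty$ is the largest modulus of an entry. For $\alpha\subset D:=\{1,\dots,d\}$, the matricisation $\mathcal M_\alpha(f)$ has the variables in $\alpha$ as row index, and $\operatorname{rank}_\alpha f$ is its rank. This rank does not increase when variables are fixed, or when a linear map is applied which acts only on the variables in $\alpha$ or only on those in $\alpha^c$. Furthermore,
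$$\operatorname{rank}_{\{j\}}f\le \operatorname{rank}_{\{1,\dots,j-1\}}f\cdot\operatorname{rank}_{\{1,\dots,j\}}f. \tag{2.1}$$

Let $T$ be a finite tree with at least one edge, and let each direction $j\in D$ be attached to a vertex. Removing an edge $e$ splits $D$ into sets $\alpha$ and $\alpha^c$, and we write $\operatorname{rank}_e:=\operatorname{rank}_\alpha$. Two cases are of interest.

- The *TT format* is the path with vertices $1,\dots,d$.
- A *dimension tree* has the root $D$ and the leaves $\{j\}$, and each inner vertex is the disjoint union of at least two sons. Binary dimension trees give the hierarchical format. The tree of height one gives the tensor subspace (Tucker) format.

We compare the errors
$$\varepsilon_r(f):=\max_e\ \min_{\operatorname{rank}_e g\le r}\|f-g\|_\infty,\qquad E_r(f):=\min_{\operatorname{rank}_e g\le r\text{ for all }e}\|f-g\|_\infty .$$
The *stability constant* $C_T(r)$ is the smallest number such that
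$$E_r(f)\le C_T(r)\,\varepsilon_r(f) \tag{2.2}$$
holds for all finite sets $\Omega_j$ and all $f$. The lower and upper limits of $\log C_T(r)/\log r$ as $r\to\infty$ are denoted by $\underline\gamma(T)$ and $\overline\gamma(T)$.

The *search depth* $s(T)$ is zero for a single vertex. Otherwise,
$$s(T):=1+\min_e\max\{s(T_1),s(T_2)\},$$
where $T_1,T_2$ are the components left after removing $e$. This quantity is also known as the edge ranking number (cf. [11]). The path with $d$ vertices has $s=\lceil\log_2d\rceil$.

### 2.2 Results

**Theorem 2.1** *For every $T$ and every $r\ge1$, we have $C_T(r)\le(10\sqrt r\,)^{s(T)-1}$.*

For the TT format, this exponent is asymptotically sharp, even if the approximation may use somewhat larger ranks.

**Theorem 2.2** *Consider the TT format. Let $L:=\log_2d\ge30$, let $k$ be an integer with $5\le k\le L$, and set*
$$\omega:=(k+1)(2k+1),\qquad \theta:=\Big(\frac12-\frac2k\Big)(L-4\log_2L-10).$$
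*For every integer $r\ge(8^\omega L^2)^\omega$ there is a tensor $f$ of order $d$ with $\|f\|_\infty\le1$ and $\varepsilon_r(f)\le r^{-\theta}$ such that*
$$\|f-g\|_\infty\ge\tfrac12\qquad\text{for all }g\text{ with TT ranks at most }r^{1+1/(4\omega)}.$$

**Corollary 2.3** *(a) If $d\to\infty$ and $\log r/\log\log d\to\infty$, then*
$$C_{\rm TT}(r)=r^{(1/2+o(1))\log_2d}.$$
*(b) For fixed $d\ge2^{30}$,*
$$\tfrac12\log_2d-2\log_2\log_2d-7\le\underline\gamma({\rm TT})\le\overline\gamma({\rm TT})\le\tfrac12(\lceil\log_2d\rceil-1).$$

*Proof.* Theorem 2.1 gives the upper bounds, and Theorem 2.2 gives $C_{\rm TT}(r)\ge r^\theta/2$. For (a), take $k$ fixed but arbitrarily large. For (b), take $k=\lfloor L\rfloor$. ∎

**Theorem 2.4** *Every dimension tree $T$ with $d\ge3$ leaves satisfies*
$$\max\Big\{\frac{s(T)-1}{52},\ \frac{\lfloor\log_2(d-1)\rfloor}{4}\Big\}\le\underline\gamma(T)\le\overline\gamma(T)\le\frac{s(T)-1}{2}.$$

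The numerical constants are not optimised. Theorem 2.1 starts from best approximations of the matricisations, so it is an existence statement and not an efficient algorithm. We do not determine the sharp factor in Theorem 2.4. Nor do we decide whether much larger ranks, such as $r^2$, avoid the loss.

### 2.3 Examples

For the tensor subspace format, $s(T)=d$. Hence the exponent is of order $d$.

For every binary dimension tree, $s(T)\le3\log_2d+2$ (cf. §6.4), and the exponent is of order $\log d$. In particular, no choice of trees leads to an estimate $C_T(r)\le c(d)\,r^A$ with $A$ independent of $d$, however fast $c(d)$ may grow.

On the other hand, suppose that $\varepsilon_r(f)\le A\exp(-br^a)$ with positive constants $A,a,b$ independent of $d$. For the TT format and for binary dimension trees, Theorem 2.1 then gives the pointwise accuracy $\varepsilon$ with ranks polynomial in $\log d$ and $\log(1/\varepsilon)$. No derivatives are involved.

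### 2.4 Generalisation to Continuous Functions

The best constant in (2.2) is the same for $f\in C([0,1]^d)$, with infima in place of minima. It does not decrease when $f$ is restricted to $C^\infty$ functions.

To see this, choose grid points $t_i$ in each direction and a smooth, non-negative, locally supported partition of unity with $\varphi_i(t_{i'})=\delta_{ii'}$. Let $J$ be the resulting tensor product interpolation, and let $R$ be the restriction to the grid. Both maps have norm one, neither increases a rank, and $RJ=I$. Therefore $J$ preserves $\varepsilon_r$ and $E_r$. Conversely, $JRf\to f$ uniformly under grid refinement for every continuous $f$.

There is no conflict with [10], where the size of the derivatives enters the estimates.

## 3 Truncation for General Trees

### 3.1 Gluing Two Approximations

The weights in the next proof are a two-sided, regularised variant of the optimal designs of Kiefer–Wolfowitz [12]. For related uses of maximal determinants in the supremum norm, see Ullrich [16].

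**Lemma 3.1** *Let $A$ be a matrix of rank at most $r$, and let $\delta>0$. There is a matrix $B$ of rank at most $r$ such that*
$$\|A-A'BA''\|_\infty\le\tfrac92\sqrt r\,\delta\qquad\text{whenever }\|A'-A\|_\infty\le\delta\text{ and }\|A''-A\|_\infty\le\delta .$$

*Proof.* By scaling, assume $\delta=2\sqrt r$. For non-negative row weights $\mu$ and column weights $\nu$, with diagonal matrices $D_\mu,D_\nu$, set
$$M:=D_\mu^{1/2}AD_\nu^{1/2},\qquad\Psi(\mu,\nu):=\det(I+MM^{\mathsf T})=\det\begin{pmatrix}I&M\\-M^{\mathsf T}&I\end{pmatrix}.$$
Let $\mu,\nu$ maximise $\Psi$ among probability vectors. Define
$$C:=M^{\mathsf T}(I+MM^{\mathsf T})^{-1},\qquad B:=D_\nu^{1/2}CD_\mu^{1/2}.$$

Fix a position $(i,j)$. Put $a:=D_\nu^{1/2}A^{\mathsf T}e_i$, $b:=D_\mu^{1/2}Ae_j$, and
$$\xi:=a^{\mathsf T}(I+M^{\mathsf T}M)^{-1}a,\qquad\eta:=b^{\mathsf T}(I+MM^{\mathsf T})^{-1}b,\qquad\varrho:=A_{ij}-a^{\mathsf T}Cb .$$
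For the value of $\Psi$, increasing $\mu_i$ by $t\ge0$ and $\nu_j$ by $t'\ge0$ is the same as appending copies of row $i$ and column $j$ with these weights. The Schur complement of the old block in the enlarged block matrix gives
$$\frac{\Psi(\mu+te_i,\nu+t'e_j)}{\Psi(\mu,\nu)}=\det\begin{pmatrix}1+t\xi&\sqrt{tt'}\varrho\\-\sqrt{tt'}\varrho&1+t'\eta\end{pmatrix}.$$
The weighted matrices have at most $r$ non-zero singular values. Normalising the new weights and using maximality, we obtain
$$(1+t\xi)(1+t'\eta)+tt'\varrho^2\le(1+t)^r(1+t')^r .$$
The derivatives at zero show $\xi,\eta\le r$. The choice $t=t'=1/r$ shows $|\varrho|\le\mathrm er$.

The singular value decomposition of $M$ yields $\|C^{\mathsf T}a\|_2^2\le\xi$, $\|Cb\|_2^2\le\eta$, and $\|C\|_2\le1/2$. Row $i$ of $(A'-A)D_\nu^{1/2}$ and column $j$ of $D_\mu^{1/2}(A''-A)$ have Euclidean norm at most $\delta$. Hence
$$|(A-A'BA'')_{ij}|\le\mathrm er+2\sqrt r\,\delta+\delta^2/2\le9r=\tfrac92\sqrt r\,\delta .\qquad∎$$

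### 3.2 Proof of Theorem 2.1

We use a recursion of the type found in [9], [14], [15]. Let $\varepsilon:=\varepsilon_r(f)>0$; the case $\varepsilon=0$ is trivial. We claim that, for every subtree $T'$ with at least one edge, some tensor within $(10\sqrt r)^{s(T')-1}\varepsilon$ of $f$ satisfies the rank conditions of all edges of $T'$.

If $s(T')=1$, there is only one edge, and the claim holds by definition. Otherwise, remove an optimal edge $e$. Let $T_1,T_2$ be the components, and let $\alpha$ be the set of directions on the side of $T_1$. By induction there are tensors $g_i$ which satisfy the conditions of $T_i$ and have error at most $\delta_0:=(10\sqrt r)^{s(T')-2}\varepsilon$. Here $g_i:=f$ if $T_i$ has no edge.

Apply Lemma 3.1 with $\delta=2\delta_0$ to a best rank-$r$ approximation $A$ of $\mathcal M_\alpha(f)$, and define $g$ by
$$\mathcal M_\alpha(g):=\mathcal M_\alpha(g_1)\,B\,\mathcal M_\alpha(g_2).$$
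Then $\operatorname{rank}_eg\le r$ and $\|f-g\|_\infty\le\varepsilon+9\sqrt r\,\delta_0\le10\sqrt r\,\delta_0$.

The tensor $g$ arises from $g_1$ by a linear map in the variables $\alpha^c$. These variables lie on one side of each edge of $T_1$, so the conditions of $T_1$ are preserved. The same argument applies to $g_2$ and $T_2$. ∎

## 4 A Model Tensor

In this section, $k,m,h\ge1$ are integers and $q$ is a power of two with $q^m\ge3$. We set
$$n:=q^{2m+1},\quad\beta:=q^{-m},\quad M:=n^{k+1},\quad N:=k2^h,\quad\Lambda:=\lceil\log_2(N+1)\rceil .$$

The construction imitates a contradictory chain of implications: the first $k$ statements are true, any $k$ consecutive statements imply the next one, and the last statement is false. Nullstellensatz refutations of such chains need logarithmic degree (Buss–Pitassi [3] for $k=1$). This degree equals a reversible pebbling price (de Rezende et al. [6]), which for $k=1$ is also the energy barrier of the East model (cf. Chung–Diaconis–Graham [4]). We convert each unit of degree into a factor $3\beta$ in the supremum norm. Since we also need rank bounds, the combinatorial part is proved directly.

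### 4.1 Two Kernels

Let $\mathbb F$ be the field with $q$ elements, and let $\psi:\mathbb F\to\{\pm1\}$ be a non-trivial additive character. We index $\mathbb R^n$ by $\mathbb X:=\mathbb F\times\mathbb F^m\times\mathbb F^m$. The vectors $\chi_\zeta(x):=\psi(\zeta\cdot x)$, $\zeta\in\mathbb X$, form an orthogonal basis. For $\zeta=(t,u,v)$ put $Q(\zeta):=t+u\cdot v$, and define
$$U:=\operatorname{span}\{\chi_\zeta:Q(\zeta)=0\},\qquad\dim U=n/q .$$
Let $P$ be the orthogonal projection onto $U$. Writing $x+y=(w_0,w',w'')$, we have
$$qP(x,y)=q^{-2m}\sum_{u,v}\psi(w_0\,u\cdot v+w'\cdot u+w''\cdot v).$$
This equals $1$ for $x=y$. It vanishes if $x\ne y$ and $w_0=0$. If $w_0\neq0$, summation over $u$ leaves only $v=w'/w_0$, and the value is $\pm\beta$.

Set $\chi:=\chi_{(1,0,0)}$ and $Z:=\operatorname{diag}(\chi)$. Multiplication by $Z$ adds one to $Q$, so that
$$P\chi=0,\qquad PZP=0. \tag{4.1}$$
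We define
$$K_0:=qZP,\qquad K_1:=qPZ,\qquad\Delta:=K_1-K_0 .$$
The rows of $K_0$ and the columns of $K_1$ belong to $U$. Moreover,
$$K_0(x,x)=\chi(x),\qquad\Delta(x,x)=0,\qquad|K_0(x,y)|\le\beta,\quad|\Delta(x,y)|\le2\beta\quad(x\ne y). \tag{4.2}$$

### 4.2 Coefficients

Define $b_h:\{0,1\}^{2^h}\to\{0,1\}$ by $b_0(u):=1-u$ and, for a word with halves $u,v$,
$$b_h(u,v):=b_{h-1}(u)\,[v=0]+(1-b_{h-1}(u))\,b_{h-1}(v). \tag{4.3}$$
Here $[\cdot]$ is the truth value. Flipping one entry of a word is called *legal* if this entry is the first one or if its left neighbour equals $1$.

**Lemma 4.1** *(a) $b_h(0)=1$, and $b_h$ vanishes on words ending with $1$. If $h\ge1$, then $b_h(1,0,\dots,0)=1$.*

*(b) For each splitting of the word into an initial and a final part, $b_h$ has rank at most $h+1$.*

*(c) Let $h\ge1$, and suppose that a legal flip changes $b_h$. Then there are $h-1$ pairwise non-adjacent positions, none of them the first or the last, which carry a $1$ before and after the flip.*

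*Proof.* We use induction and abbreviate $b:=b_{h-1}$. Part (a) is immediate from (4.3).

For (b), a splitting inside $v$ gives rank at most $1+h$ by (4.3). For the other splittings use
$$b_h(u,v)=b(u)\,([v=0]-b(v))+b(v). \tag{4.4}$$

Part (c) is empty for $h=1$. Let $h\ge2$, and suppose first that the flip is in $u$. By (4.4), it changes $b(u)$, and $[v=0]\ne b(v)$. Hence $v\neq0$ and $b(v)=1$. By (a), $v$ contains a $1$ which is not in the last position. We add this position to the $h-2$ positions given by induction in $u$. Since those avoid the last position of $u$, no two positions are adjacent.

Now let the flip be in $v$. If $b(u)=1$, then $u$ ends with $0$. Legality forces $v\neq0$ before and after the flip, so $b_h$ does not change. Thus $b(u)=0$, and the flip is legal in $v$ and changes $b(v)$. By (a), $u$ contains a $1$ which is not in the first position. We add this position to those given by induction in $v$. ∎

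Let $S\subset\{1,\dots,N\}$. An index $j\in\{0,\dots,N\}$ is called *full* for $S$ if all positive integers in $[j-k+1,j]$ belong to $S$. In particular, $0$ is always full. Divide $\{1,\dots,N\}$ into consecutive segments $I_1,\dots,I_{2^h}$ of length $k$, and set
$$u_i(S):=[I_i\text{ contains a full index}],\qquad c(S):=b_h(u(S)).$$

**Lemma 4.2** *(a) $c(\emptyset)=1$, and $c(S)=0$ if $N$ is full.*

*(b) If $1\le j\le N$, $j-1$ is full for $S$, and $c(S\cup\{j\})\ne c(S)$, then $\#S\ge k(h-1)$.*

*(c) Let $1\le j\le N+1$ and fix $S\cap[j-k,j]$. As a matrix with row index $S\cap[1,j-k)$ and column index $S\cap(j,N]$, the function $c$ has rank at most $2(h+1)$.*

*Proof.* Part (a) follows from Lemma 4.1a.

(b) Adding $j$ can create full indices only in $[j,j+k-1]$. If $j=1$, only $u_1$ can change. If $j-1\in I_i$, then $u_i=1$ and only $u_{i+1}$ can change. In both cases the flip is legal. Each position $i'$ from Lemma 4.1c provides $k$ elements of $S$ in $I_{i'-1}\cup I_{i'}$, and these unions are disjoint.

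(c) For $j=N+1$ there is only one column. Otherwise let $j\in I_i$. Fullness of an index $\le j$ depends only on the row, and fullness of an index $>j$ only on the column. Hence $u_1,\dots,u_{i-1}$ depend on the row, $u_{i+1},\dots,u_{2^h}$ depend on the column, and $u_i$ is the maximum of a row bit and a column bit. Divide the rows into two classes according to their bit, and apply Lemma 4.1b to each class. ∎

### 4.3 Local and Global Errors

The model tensor has the variables $x_i\in\mathbb X$ for $1\le i\le N+1$ and $y_i\in\mathbb X$ for $1-k\le i\le N$:
$$F:=\chi(x_{N+1})\prod_{i\le0}\chi(y_i)\sum_{S\subset\{1,\dots,N\}}c(S)\prod_{i\in S}\Delta(x_i,y_i)\prod_{i\in\{1,\dots,N\}\setminus S}K_0(x_i,y_i). \tag{4.5}$$
Let $X_i$ and $Y_i$ denote the application of $P$ in the variable $x_i$ and $y_i$, respectively. Our linear conditions are given by the kernels of
$$\Pi_j:=(I-X_j)(I-Y_{j-1})\cdots(I-Y_{j-k})\qquad(1\le j\le N+1).$$

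Define $c_j(S):=c(S\setminus\{j\})$ if $j-1$ is full, and $c_j(S):=c(S)$ otherwise. Let $F_j$ be the tensor (4.5) with $c_j$ in place of $c$.

**Lemma 4.3** *(a) $\|F\|_\infty\le1$ and $\|F-F_j\|_\infty\le(3\beta)^{k(h-1)+1}$.*

*(b) $F_j$ is a sum of at most $2^{k+1}$ products $F'\cdot\prod_{i=j-k}^jA_i$ with the following properties.*

- *$A_i$ depends only on the variables with index $i$.*
- *Either $A_j=K_1$, or $A_i=K_0$ for some $i<j$.*
- *$F'$ depends only on the remaining variables and has rank at most $2(h+1)$ between the indices $<j-k$ and the indices $>j$.*

*In particular, $\Pi_jF_j=0$.*

*Proof.* (a) Fix a point and let $O:=\{1\le i\le N:x_i\ne y_i\}$. By (4.2), only sets $S\subset O$ contribute. The moduli of their kernel products add up to at most $(3\beta)^{\#O}\le1$. By Lemma 4.2b, $c(S)-c_j(S)\in\{0,\pm1\}$ vanishes unless $\#S\ge k(h-1)+1$. Hence $F-F_j$ vanishes at the point unless $\#O\ge k(h-1)+1$.

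(b) Group the terms according to $S\cap[j-k,j]$. If $j-1$ is not full, a factor $K_0$ occurs at an index in $[j-k,j-1]$. If $j-1$ is full and $j\le N$, the groups with and without $j$ have the same coefficients, and they combine to the factor $K_0+\Delta=K_1$. If $j-1=N$ is full, the coefficients vanish. The rank of $F'$ is bounded by Lemma 4.2c. ∎

For a tensor $G$ in the same variables, let $\Phi(G)$ be the mean value of
$$G\cdot\prod_{i=1}^{N+1}\chi(x_i)\prod_{i\le0}\chi(y_i)$$
over all points with $x_i=y_i$ for $1\le i\le N$. By (4.2), only $S=\emptyset$ contributes to $\Phi(F)$. Thus
$$|\Phi(G)|\le\|G\|_\infty,\qquad\Phi(F)=1. \tag{4.6}$$

**Lemma 4.4** *Every $G$ satisfies $|\Phi(G)|\le M^{\Lambda+1}\max_j\|\Pi_jG\|_\infty$.*

*Proof.* Put $X_i:=I$ for $i\le0$. On a pair $(x_i,y_i)$, the functional $\Phi$ acts as $A\mapsto\operatorname{tr}(ZA)/n$. Therefore (4.1) implies
$$\Phi X_iY_i=0\quad(1-k\le i\le N),\qquad\Phi X_{N+1}=0. \tag{4.7}$$
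All projections in this proof commute. For $V_j:=X_{j-k+1}\cdots X_j$ we have $V_0=I$ and $\Phi V_{N+1}=0$, so that $\Phi=\Phi V_0(I-V_{N+1})$. We bisect the interval $[0,N+1]$ repeatedly by means of
$$V_a(I-V_b)=V_a(I-V_t)\cdot(I-V_b)+V_t(I-V_b)\cdot V_a\qquad(a<t<b).$$
The result is
$$\Phi=\sum_{j=1}^{N+1}\Phi B_jV_{j-1}(I-V_j),$$
where $B_j$ is a product of at most $\Lambda$ factors of the form $V_i$ or $I-V_i$.

We have $V_{j-1}(I-V_j)=V_{j-1}(I-X_j)$. By (4.7), the factors $I-Y_i$ with $j-k\le i<j$ may be inserted in the $j$-th term. Hence $\Phi=\sum_j\Phi B_jV_{j-1}\Pi_j$.

The orthogonal projection $B_jV_{j-1}$ acts on at most $k(\Lambda+1)$ variables. Its operator norm with respect to $\|\cdot\|_\infty$ is therefore at most $n^{k(\Lambda+1)/2}$. There are at most $2^\Lambda$ terms, and $2^\Lambda n^{k(\Lambda+1)/2}\le M^{\Lambda+1}$. ∎

## 5 Lower Bound for the TT Format

An approximation of low rank is free to choose subspaces unrelated to $U$. To remove this freedom, we distribute each variable of $F$ over many directions as a product of group elements.

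### 5.1 Symmetries and Mixing

Let $\mathcal G$ be the group of all signed $n\times n$ permutation matrices which leave $U$ invariant.

**Lemma 5.1** *$\mathcal G$ is transitive on the coordinate axes. Its representation on $U^\perp$ is irreducible over $\mathbb C$.*

*Proof.* The translations of $\mathbb X$ belong to $\mathcal G$, which proves transitivity. A complex matrix commuting with their action on $U^\perp$ is diagonal in the basis $\{\chi_\zeta:Q(\zeta)\ne0\}$.

For an invertible affine map $\zeta\mapsto B\zeta+\zeta_0$, the signed permutation $w\mapsto\chi_{\zeta_0}\,w(B^{\mathsf T}\cdot)$ sends $\chi_\zeta$ to $\chi_{B\zeta+\zeta_0}$. Consider the maps
$$(t,u,v)\mapsto(t+u\cdot v_0+u_0\cdot v+u_0\cdot v_0,\ u+u_0,\ v+v_0),\qquad(t,u,v)\mapsto(at,au,v)\quad(a\neq0).$$
The first one preserves $Q$, and the second one multiplies $Q$ by $a$. So they give elements of $\mathcal G$, and together they act transitively on $\{Q\ne0\}$. A matrix on $U^\perp$ commuting with $\mathcal G$ is therefore scalar. ∎

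Let $\rho$ be the representation of $\Gamma:=\mathcal G^{k+1}$ on $(U^\perp)^{\otimes(k+1)}$, written in a real orthonormal basis. Its dimension is
$$\nu=(n-n/q)^{k+1}\ge2^{-k-1}M .$$
By Lemma 5.1 and Schur's orthogonality relations, the functions $\sqrt\nu\,\rho_{ab}$ are orthonormal with respect to the uniform mean $\mathbb E$ on $\Gamma$. The next estimate is in the spirit of mixing in quasirandom groups (cf. Gowers [7]).

**Lemma 5.2** *Let $g:\Gamma^{2\ell}\to\mathbb R$ satisfy $\operatorname{rank}_{\{i\}}g\le R$ for all $i$, and let $\|u\|_2,\|v\|_2\le1$. Then*
$$\big|\mathbb E\,[\,g(z)\,u^{\mathsf T}\rho(z_1)\cdots\rho(z_{2\ell})\,v\,]\big|\le(R/\nu^2)^{\ell/2}\,\|g\|_\infty .$$

*Proof.* Let $P_i$ be the orthogonal projection of $L^2(\Gamma)$ onto the span of the fibres of $g$ in direction $i$. The mean is unchanged if, for all even $i$, we replace $\rho(z_i)$ by its entrywise projection $\rho_i(z_i):=(P_i\rho)(z_i)$. Orthonormality gives
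$$\mathbb E\|\rho_i\|_{\rm F}^2\le\frac{\operatorname{tr}P_i}{\nu}\le\frac R\nu,\qquad\mathbb E_z\|w^{\mathsf T}\rho(z)A\|_2^2=\frac{\|w\|_2^2\,\|A\|_{\rm F}^2}{\nu}$$
for every vector $w$ and matrix $A$. Hence each pair $\rho(z_{i-1})\rho_i(z_i)$ multiplies the mean squared norm of the row vector by at most $R/\nu^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### 5.2 Distribution of the Variables

We use $N+1$ consecutive blocks of $2\ell$ directions. Each direction has the index set $\Gamma$. Write the ordered product of the variables in block $j$ as
$$(\pi_{j,0},\dots,\pi_{j,k})\in\mathcal G^{k+1},$$
and put $\pi_{j,a}:=I$ for $j\notin[1,N+1]$. With a fixed coordinate vector $e_0\in\mathbb R^n$, define
$$\xi_i:=\pi_{i,0}^{\mathsf T}e_0\quad(1\le i\le N+1),\qquad\eta_i:=\pi_{i+1,1}\pi_{i+2,2}\cdots\pi_{i+k,k}\,e_0\quad(1-k\le i\le N).$$
These are signed coordinate vectors. They involve disjoint, non-empty sets of the $\mathcal G$-valued variables. Under the uniform distribution they are therefore independent, and their axes are uniformly distributed. Set
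$$(\mathcal EG)(z):=\sum_{x,y}G(x,y)\prod_i\xi_i(x_i)\prod_i\eta_i(y_i),$$
$$(\mathcal Ag)(x,y):=\mathbb E\Big[g(z)\prod_i\big(n\,\xi_i(x_i)\big)\prod_i\big(n\,\eta_i(y_i)\big)\Big].$$
We have $n\,\mathbb E|\xi_i(x)|=1$ and $n\,\mathbb E[\xi_i(x)\xi_i(x')]=\delta_{xx'}$, and likewise for $\eta_i$. Consequently, $\mathcal E$ and $\mathcal A$ are contractions for $\|\cdot\|_\infty$, and $\mathcal A\mathcal E=I$.

Our example is $f:=\mathcal EF$. It satisfies $\|f\|_\infty\le1$.

**Lemma 5.3** *If $r\ge2^{k+2}(h+1)M/q$, then $\varepsilon_r(f)\le(3\beta)^{k(h-1)}$ in the TT format.*

*Proof.* Consider the cut following a direction of block $j$. By Lemma 4.3a, it suffices to bound the rank of $\mathcal EF_j$ at this cut. We treat each product from Lemma 4.3b.

The vectors $\xi_i,\eta_i$ with $i<j-k$ depend only on earlier blocks, and those with $i>j$ only on later blocks. Hence the factor $F'$ contributes a rank of at most $2(h+1)$.

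The factor $A_i$ becomes
$$e_0^{\mathsf T}\,\pi_{i,0}\,A_i\,\pi_{i+1,1}\cdots\pi_{i+k,k}\,e_0 ,$$
or $\chi^{\mathsf T}\eta_i$ for $i\le0$, or $\xi_{i}^{\mathsf T}\chi$ for $i=N+1$. The matrices appear in the order of the directions. Splitting the product at the cut into a row vector and a column vector shows that its rank is at most $n$.

If $A_i=K_0$ and $i<j$, the row vector lies in the invariant subspace $U$. If $A_j=K_1$, the column vector for $i=j$ lies in $U$. So one of the $k+1$ factors has rank at most $n/q$. Altogether, the rank of $\mathcal EF_j$ is at most $2^{k+1}\cdot2(h+1)\cdot n^{k+1}/q$. ∎

**Lemma 5.4** *If $\operatorname{rank}_{\{i\}}g\le R$ for all directions $i$, then*
$$\|f-g\|_\infty\ge1-M^{\Lambda+2}(R/\nu^2)^{\ell/2}\|g\|_\infty .$$

*Proof.* Applying $\Pi_j$ to $\mathcal Ag$ replaces $\xi_j,\eta_{j-1},\dots,\eta_{j-k}$ by their projections onto $U^\perp$. These are exactly the vectors which involve block $j$.

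Fix $(x,y)$ and all variables outside this block. Since $P$ commutes with $\mathcal G$, the $k+1$ projected entries have the form $u_a^{\mathsf T}\pi_{j,a}v_a$, $0\le a\le k$, with fixed vectors $u_a,v_a\in U^\perp$ of norm at most one. Their product equals $u^{\mathsf T}\rho(z_1)\cdots\rho(z_{2\ell})v$. Here $u=\bigotimes u_a$, $v=\bigotimes v_a$, and $z_1,\dots,z_{2\ell}$ are the variables of the block.

We apply Lemma 5.2 to the mean over the block. The $k+1$ normalising factors contribute $M$, and the modulus of the product of the remaining factors has mean one. Thus
$$\|\Pi_j\mathcal Ag\|_\infty\le M(R/\nu^2)^{\ell/2}\|g\|_\infty .$$
By (4.6), $1=\Phi(\mathcal Af)\le\|f-g\|_\infty+|\Phi(\mathcal Ag)|$. Now apply Lemma 4.4. ∎

### 5.3 Proof of Theorem 2.2

Choose
$$m:=k,\qquad h:=\lfloor L-4\log_2L\rfloor-8\ge2,\qquad\ell:=8\omega(\Lambda+3).$$
Let $q$ be the smallest power of two with $q^{\omega-1/2}\ge r$. Then $M=q^\omega$ and $q\ge r^{1/\omega}\ge8^\omega L^2$.

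1) *Order.* We have $\omega\le3L^2$, $\Lambda+3\le h+k+3\le2L$, and $N+1\le2L\,2^h$. The construction therefore uses
$$2\ell(N+1)\le192L^42^h\le d$$
directions. We append directions with one-point index sets to reach the order $d$.

2) *Local error.* Minimality of $q$ gives
$$r>2^{-\omega}q^{\omega-1/2}\ge2^{\omega/2}L\,M/q\ge2^{k+2}(h+1)M/q .$$
Hence Lemma 5.3 applies. Since $3\beta\le q^{1-k}$ and $k(k-1)/\omega\ge\frac12-\frac2k$, we obtain
$$\varepsilon_r(f)\le r^{-k(k-1)(h-1)/\omega}\le r^{-\theta}.$$

3) *Global error.* Let $g$ have TT ranks at most $r^{1+1/(4\omega)}$. By (2.1), Lemma 5.4 applies with $R=r^{2+1/(2\omega)}\le M^2q^{-1/2}$. Then
$$R/\nu^2\le4^{k+1}q^{-1/2}\le q^{-1/4},\qquad(R/\nu^2)^{\ell/2}\le M^{-\Lambda-3}.$$
It follows that $\|f-g\|_\infty\ge1-\|g\|_\infty/M$. This is at least $1/2$ if $\|g\|_\infty\le3/2$. Otherwise the same bound follows from $\|f\|_\infty\le1$. ∎

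## 6 Lower Bounds for Dimension Trees

Let $T$ be a dimension tree with $d\ge3$ leaves. We number the directions so that every vertex $\alpha\in T$ is an interval.

### 6.1 Prescribing the Subspaces

The leaves now carry rank conditions. These can be used to prescribe the subspaces of the approximation.

**Lemma 6.1** *Let $r\ge16d^2$ and $\varepsilon>0$. Let $W_j\subset\mathbb R^{\Omega_j}$ be subspaces of dimension at most $r/2$, and let $\operatorname{rank}_\alpha f\le r/2$ for all $\alpha\in T$. Suppose that, for each $j$, some tensor $f_j$ with $\|f-f_j\|_\infty\le\varepsilon$ has all its fibres in direction $j$ in $W_j$. Then*
$$C_T(r)\ge\varepsilon^{-1}\operatorname{dist}_\infty\Big(f,\bigotimes_jW_j\Big).$$

*Proof.* Add a set $\Omega_j'$ of $r-\dim W_j$ new points to $\Omega_j$, and extend $f$ and the $f_j$ by zero. The space $W_j':=W_j\oplus\mathbb R^{\Omega_j'}$ has dimension $r$. Put $p:=\lceil\sqrt r\rceil$, and label $p$ points of each $\Omega_j'$ by $1,\dots,p$. Let the vectors $w^j_{ab}$, $1\le a,b\le p$, span $W_j'$. With directions counted modulo $d$, set
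$$\Sigma_j(z):=\sum_{a,b}w^j_{ab}(z_j)\,[z_{j-1}=a]\,[z_{j+1}=b]\prod_{i\ne j-1,j,j+1}[z_i=1].$$
Then $\Sigma_j\in\bigotimes_iW_i'$ and $\operatorname{rank}_{\{j\}}\Sigma_j=r$. For a generic linear combination $\Sigma$ of the $\Sigma_j$, the fibres in each direction $j$ therefore span $W_j'$.

If $2\le\#\alpha\le d-2$, each $j$ lies on the same side of the splitting as one of its two neighbours. Hence $\operatorname{rank}_\alpha\Sigma\le dp\le r/2$, and $f+t\Sigma$ satisfies this rank condition exactly. Every other edge separates a single direction $j$, and there we use $f_j+t\Sigma$. Thus $\varepsilon_r(f+t\Sigma)\le\varepsilon$ for all $t$.

Choose $g_t$ in the format with $\|f+t\Sigma-g_t\|_\infty\le C_T(r)\varepsilon$. As $t\to\infty$, we have $g_t/t\to\Sigma$. The span of the fibres of $g_t$ in direction $j$ has dimension at most $r$, so it converges to $W_j'$.

The tensor $\Sigma$ vanishes at all points with at most one new coordinate. On these points, a subsequence of $g_t$ converges. The fibres of the limit through the original grid lie in the spaces $W_j'$. Its restriction to the original grid thus belongs to $\bigotimes_jW_j$ and is within $C_T(r)\varepsilon$ of $f$. ∎

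### 6.2 Effect of the Number of Directions

**Lemma 6.2** $\underline\gamma(T)\ge\frac14\lfloor\log_2(d-1)\rfloor$.

*Proof.* Take $F$ from §4 with $k=1$, $q=2$, and $h=\lfloor\log_2(d-1)\rfloor$. Regard $(y_{j-1},x_j)$ as direction $j$ for $1\le j\le N+1$, and let $W_j$ be the kernel of $(I-P)\otimes(I-P)$. Any further direction gets a one-point index set and $W_j=\mathbb R$.

An interval separates at most two pairs $(x_i,y_i)$, so $\operatorname{rank}_\alpha F\le2^Nn^2$. By Lemma 4.3, we may use $\varepsilon=(3\cdot2^{-m})^h$. By (4.6) and Lemma 4.4, the distance from $F$ to $\bigotimes_jW_j$ is at least one.

For large $r$, choose the largest $m$ with $2^{N+1}n^2\le r$, where $n^2=2^{4m+2}$. Lemma 6.1 gives $C_T(r)\ge c_d\,r^{h/4}$ with some $c_d>0$. ∎

### 6.3 Effect of Branching

For a rooted tree, set $\sigma(v):=0$ at the leaves. For a vertex with sons $v_1,v_2,\dots$, ordered by decreasing $\sigma$, set
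$$\sigma(v):=\max_i\,(\sigma(v_i)+i-1). \tag{6.1}$$
Let $\sigma(T)$ be the value at the root. This is the Strahler (or register) number of the tree. The next proof converts an energy barrier of an Ising model into a lower bound.

**Lemma 6.3** $\underline\gamma(T)\ge(\sigma(T)-1)/36$.

*Proof.* We may assume $\sigma(T)\ge2$.

1) *An auxiliary tree.* Let $\sigma(v)\ge1$, and take a lowest descendant of $v$ (possibly $v$ itself) with the same value. By (6.1), it has $i\ge2$ sons with values at least $\sigma(v)-i+1$. If $\sigma(v)\ge2$ and $i=2$, apply the same step to one of these two sons, and keep the other son.

Thus, for $\sigma(v)\ge2$, we find some number $i\ge3$ of pairwise disjoint descendants with values at least $\sigma(v)-i+1$. After dropping at most one of them, their number is odd, say $2t_v+1$, and their values are at least $\sigma(v)-3t_v$. We call them the *children* of $v$. By construction, a vertex of $T$ which strictly contains one child contains all children with at most one exception.

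Starting from the root, we repeat this selection until $\sigma\le1$. The selected vertices are called *nodes*. Along every path from the root to a terminal node,
$$\sum_vt_v\ge(\sigma(T)-1)/3. \tag{6.2}$$

2) *A multigraph on $D$.* Choose one direction in each terminal node as its representative, and order the children of every inner node. An inner node takes the representative of the last terminal node below or equal to its first child. Different inner nodes have different representatives.

Let $w$ be a common multiple of all numbers $2t_v$. For each inner node $v$, join the representatives of any two of its children by $w/(2t_v)$ parallel edges. Each child accounts for $w$ edge ends.

We claim that at most $3w$ edges leave any $\alpha\in T$. Such an edge starts in $\alpha$ at the representative of a child $u$ of some node $v$. If $u\subsetneq\alpha$, then $v$ is the smallest node containing $\alpha$, and the edge ends at the exceptional child from step 1. This gives at most $w$ edges.

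Otherwise $\alpha\subset u$. Let $u_0$ be the smallest node which contains $\alpha$ and has its representative in $\alpha$. Any other such node is an inner node represented by the last terminal node of $u_0$, so there is at most one. This gives at most $2w$ further edges.

3) *The barrier.* For $\tau\in\{0,1\}^d$, give each terminal node the value of $\tau$ at its representative. Give each inner node the majority value of its children, and let $\operatorname{maj}(\tau)$ be the value at the root. An edge is *cut* if $\tau$ differs at its ends. A node is *mixed* if the terminal nodes below it do not all have the same value.

For a mixed node, at least $w$ of the edges created at or below it are cut. Indeed, at a lowest mixed node $v$ below or equal to it, at least $2t_v$ pairs of children have representatives with different values.

Suppose that flipping $\tau_j$ changes $\operatorname{maj}(\tau)$. At each inner node $v$ on the path to $j$, the $2t_v$ children off the path form two classes of size $t=t_v$, with values $0$ and $1$. Let $a$ and $b$ be the numbers of mixed children in these classes. Within and between these children, the number of cut edges is at least
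$$(a+b)w+(t-a)(t-b)\frac w{2t}\ge\frac{wt}2 .$$
These sets of edges are disjoint for different $v$. By (6.2), at least $w(\sigma(T)-1)/6$ edges are cut.

4) *The tensor.* Let $p$ be a power of two, and let $H$ be the symmetric orthogonal $p\times p$ Hadamard matrix, with entries $\pm p^{-1/2}$. Direction $j$ carries $\tau_j$ and one index $a_{j,e}\in\{1,\dots,p\}$ for each incident edge $e$. Set
$$f:=\operatorname{maj}(\tau)\prod_{e=\{i,j\}}\big(H^{\tau_i+\tau_j}\big)_{a_{i,e},\,a_{j,e}},\qquad W_j:=\{\varphi:\varphi(1,\cdot)=H^{\otimes\deg j}\varphi(0,\cdot)\}.$$
The product over the edges belongs to $\bigotimes_jW_j$. Define $f_j$ by replacing $\tau_j$ with $0$ in the factor $\operatorname{maj}$ only. Its fibres in direction $j$ lie in $W_j$. Every cut edge contributes a factor of modulus $p^{-1/2}$, so step 3 gives
$$\|f-f_j\|_\infty\le p^{-w(\sigma(T)-1)/12}.$$
By step 2, $\operatorname{rank}_\alpha f\le2^dp^{3w}$ and $\dim W_j\le p^{3w}$.

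For fixed $\tau$, take the mean over all indices with $a_{i,e}=a_{j,e}$ on every edge. For $g\in\bigotimes_jW_j$, the means at $\tau=(0,\dots,0)$ and $\tau=(1,\dots,1)$ coincide, since $\operatorname{tr}(HAH)=\operatorname{tr}A$. For $f$ they are $0$ and $1$. Hence the distance from $f$ to $\bigotimes_jW_j$ is at least $1/2$.

For large $r$, apply Lemma 6.1 with the largest power of two $p$ satisfying $2^{d+1}p^{3w}\le r$. ∎

### 6.4 Proof of Theorem 2.4

The two effects together account for the search depth.

**Lemma 6.4** *A rooted tree $T$ with $\#T$ vertices satisfies $s(T)\le\sigma(T)+2\lfloor\log_2\#T\rfloor$.*

*Proof.* We use induction, the case of one vertex being clear. By (6.1), $\sigma$ does not increase when we pass to a subtree rooted at its highest vertex. Choose a vertex $v$ whose removal leaves components with at most $\#T/2$ vertices.

Remove first the edge to the father of $v$, if there is one, and then the edges to the sons $v_1,v_2,\dots$ in this order. The component of the father is isolated after one step, and the induction hypothesis gives the required bound for it. The component of $v_i$ is isolated after at most $i+1$ steps. Its total depth is at most
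$$i+1+\sigma(v_i)+2\lfloor\log_2\#T\rfloor-2\le\sigma(T)+2\lfloor\log_2\#T\rfloor .$$
The last step also isolates $v$. ∎

For binary dimension trees, $\sigma(T)\le\log_2d$ and $\#T=2d-1$. This gives the estimate used in §2.3.

For a general dimension tree, put $h:=\lfloor\log_2(d-1)\rfloor\ge1$. Since $\#T\le2d-1$, we have $\lfloor\log_2\#T\rfloor\le h+1$. Lemmata 6.2–6.4 yield
$$s(T)-1\le(\sigma(T)-1)+4h\le36\,\underline\gamma(T)+16\,\underline\gamma(T).$$
Together with Lemma 6.2 and Theorem 2.1, this proves Theorem 2.4. ∎
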